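# On the Convergence of Multicategory Learning with Sample Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner of $M$ pattern classes may choose the class from which each new example is drawn. Algorithm SQ of Ratsaby [2003a] makes this choice greedily, using the complexity selected by structural risk minimization. The main theorem of that paper bounds the loss of the algorithm and asserts that its subsample sizes eventually minimize the bound. Can this be proved without following the algorithm in continuous time? We show that it can. One inequality keeps the subsample sizes comparable and the complexities bounded, and the Vapnik-Chervonenkis inequality then bounds the loss. The selected complexity eventually stops changing, after which the last query to each class certifies optimality. The loss assertion is proved as published. The assertion on subsample sizes is proved with two corrections to its wording, and we show that it is false without them.

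*Key words:* Multicategory classification, Sample queries, Structural risk minimization, Greedy allocation

## 1 Statement of the Problem

There are $M$ pattern classes, with unknown densities $f_1,\dots,f_M$ on $\mathbb R^d$ and known *a priori* probabilities $p_i>0$. A query to class $i$ returns a fresh independent example with density $f_i$. A classifier is a vector $c=[c_1,\dots,c_M]$ of boolean functions. It is *well-defined* if exactly one component equals 1 at each point. Its loss is

$$L(c)=\sum_{i=1}^M p_iL_i(c_i),\qquad L_i(b)=\int 1_{\{b(x)\ne1\}}f_i(x)\,dx .$$

The problem is to divide $n$ queries among the classes so that an upper bound on the loss is as small as possible, although the bound depends on the unknown complexity of the Bayes classifier. Theorem 1 of Ratsaby [2003a] states that an on-line algorithm achieves this for all large $n$.

We write $\mathbb Z_+=\{1,2,\dots\}$ and $p_{\min}=\min_ip_i$, and order vectors componentwise. The set of sample-size vectors of total $n$ is

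$$\Omega_n=\Big\{m\in\mathbb Z_+^M:\ \sum_i m_i=n,\ \ m_i\ge3\text{ for all }i\Big\}.$$

The lower bound 3 is that of Lemma 4 in Ratsaby [2003a]. Some such bound is needed, since the penalty defined next vanishes at $m_i=1$.

## 2 Learning by Structural Risk Minimization

Let $\mathcal B_1\subseteq\mathcal B_2\subseteq\cdots$ be classes of boolean functions, where $\mathcal B_r$ has VC-dimension $r$ and satisfies the usual measurability conditions. For $k\in\mathbb Z_+^M$, let $\mathcal G_k$ consist of the well-defined classifiers in $\mathcal B_{k_1}\times\cdots\times\mathcal B_{k_M}$. Empty classes $\mathcal G_k$ are ignored. As in Ratsaby [2003a], $L$ attains its minimum over $\mathcal G_k$ at some $c_k^*$.

Let $L_{i,t}(b)$ be the fraction of the first $t$ examples of class $i$ on which $b\ne1$. The empirical loss is $L_m(c)=\sum_ip_iL_{i,m_i}(c_i)$.

### 2.1 The Selection Criterion

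Structural risk minimization (SRM) adds to the empirical loss the penalty

$$\epsilon(m,k)=A\sum_{i=1}^Mp_i\sqrt{k_i}\,h(m_i),\qquad h(t)=\sqrt{\frac{\ln t}{t}},$$

where $A>0$ is an absolute constant. Apart from the Borel-Cantelli lemma, the only result we quote is the Vapnik-Chervonenkis inequality combined with Sauer's lemma (Devroye et al. [1996], Theorems 12.5 and 13.2). For a fixed number $t$ of i.i.d. examples and any $\eta>0$,

$$\mathbf P\Big(\sup_{b\in\mathcal B_r}|L_i(b)-L_{i,t}(b)|>\eta\Big)\le 8(t+1)^re^{-t\eta^2/32}.\tag{1}$$

**Question:** How much beyond (1) is needed to analyze SRM when the learner chooses the subsample sizes?

The model and the algorithm are due to Ratsaby [2003a]; see also Ratsaby [1998, 2003b]. The proof in Ratsaby [2003a] is the only one known to us. It develops uniform laws along families of sample-size sequences, proves that the selected complexity converges, and studies a differential inequality for a Liapunov function. The argument below uses (1) once and is deterministic thereafter.

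Several of its ingredients are borrowed. Comparing the selected classifier with a Bayes classifier is the standard step in the analysis of SRM, cf. Lugosi & Zeger [1996]. Bounding the selected complexity before any probabilistic estimate is also the plan of Appendix D in Ratsaby [2003a]. Drawing all examples in advance is a device from bandit theory, cf. Lattimore & Szepesvári [2020]. The optimality test in Lemma 3 is classical marginal analysis, cf. Fox [1966] and Federgruen & Groenevelt [1986]. Greedy allocation of this kind was applied to stratified sampling by Wright [2012] and to training data by Cai et al. [2022]. The summation in Claim 1 is modelled on the analysis of fictitious play by Monderer & Shapley [1996].

## 3 Querying for Examples

### 3.1 The Bayes Complexity

We work under the hypothesis of the original theorem.

**Assumption 1** *The set $F^*=\{k\in\mathbb Z_+^M:L(c_k^*)=0\}$ is not empty.*

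The *Bayes complexity* $k^*$ is any element of $F^*$ of smallest norm $\|k\|_\infty$. Well-definedness couples the components of a classifier, so $F^*$ may have several minimal elements. We allow this.

### 3.2 The Query Rule

Ratsaby [2003a] describes the query step in two ways. At equation (14) there, it follows the coordinate of maximum descent of $\epsilon$. In Procedure GQ it follows an approximate gradient, and Section 4.1 there computes the optimal sample sizes from that same approximation. We treat both versions at once. Put $\delta(t)=h(t)-h(t+1)$ and let

$$g(t)=\delta(t)\quad\text{(exact rule)}\qquad\text{or}\qquad g(t)=\frac{h(t)}{2t}\quad\text{(rule GQ)}.$$

The *score* of class $i$ is $s_i(m,k)=p_i\sqrt{k_i}\,g(m_i)$.

**Definition 1 (Optimal allocation)** *An optimal allocation for $k$ at time $n$ is a minimizer over $\Omega_n$ of*

$$E(m,k)=A\sum_ip_i\sqrt{k_i}\,H(m_i),\qquad H(t)=\sum_{u\ge t}g(u).$$

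For the exact rule the sum telescopes and $E=\epsilon$, so this is the optimal trajectory of Definition 3 in Ratsaby [2003a]. For rule GQ, $E$ is the criterion whose one-step decreases are given by the approximate gradient.

We record some calculus. Let $\theta(t)=\frac12(1-1/\ln t)$. Then

$$h'(t)=-\theta(t)\frac{h(t)}t,\qquad h''(t)=\frac{3\ln^2t-4\ln t-1}{4\,t^{5/2}\ln^{3/2}t}.$$

Thus $h$ is strictly decreasing for $t\ge3$ and strictly convex for $t\ge5$, and

$$\delta(t)=\big(\theta(t)+O(1/t)\big)\frac{h(t)}t.\tag{2}$$

Under either rule, therefore, $g$ is positive for $t\ge3$, strictly decreasing for $t\ge5$, and asymptotic to $h(t)/(2t)$. In particular there are absolute constants $0<a\le b$ such that

$$a\,\frac{h(t)}t\le g(t)\le b\,\frac{h(t)}t,\qquad t=3,4,\dots\tag{3}$$

### 3.3 The On-Line Algorithm

The step size is $\Delta=1$, as in the original theorem. Time is counted by the total sample size, so that $m(n)\in\Omega_n$.

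**Learning Algorithm SQ**

**Initialization:** Draw $m_0\ge3$ examples from each class.

**At each time** $n\ge Mm_0$:

1. **S-step.** Choose $\hat k_n\in\mathbb Z_+^M$ and $\hat c_n^*\in\mathcal G_{\hat k_n}$ to minimize $L_{m(n)}(c)+\epsilon(m(n),k)$ over all $k$ and $c\in\mathcal G_k$. Output $\hat c_n^*$.
2. **Q-step.** Draw one example from a class $j$ that maximizes $s_j(m(n),\hat k_n)$.

The minimum in the S-step exists because $L_{m(n)}$ takes finitely many values and the penalty tends to infinity with $\|k\|_\infty$. Ties may be broken in any way, including the original preference for small $\|k\|_\infty$.

Regard the examples of each class as an infinite i.i.d. sequence drawn in advance and revealed one at a time. Almost surely, none of the countably many classifiers $c_k^*$, $k\in F^*$, errs on any of these examples. We work on this event throughout. The S-step then gives, for all $n$,

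$$L_{m(n)}(\hat c_n^*)+\epsilon(m(n),\hat k_n)\le\epsilon(m(n),k)\qquad\text{for every }k\in F^*.\tag{4}$$

The next two lemmas follow from this inequality.

**Lemma 1** *There are constants $\beta>0$ and $D<\infty$ such that $\min_im_i(n)\ge\beta n$ and $\|\hat k_n\|_\infty\le D$ for all $n$.*

The proof is in Section A.

**Lemma 2** *Let $C=\max\{1,12/A\}$. Almost surely, for all large $n$, the vector $\hat k_n$ is a minimal element of $F^*$, it minimizes $\epsilon(m(n),\cdot)$ over $F^*$, and $L(\hat c_n^*)\le C\,\epsilon(m(n),\hat k_n)$.*

The proof is in Section B. We can now state the main result.

**Theorem 1** *Let Assumption 1 hold and run Algorithm SQ with either rule. Almost surely, $\hat k_n$ is eventually equal to a fixed minimal element $k^\circ$ of $F^*$, and for all large $n$:*

*(a) $L(\hat c_n^*)\le C\,\epsilon(m(n),k^\circ)\le C\,\epsilon(m(n),k^*)$;*

*(b) $m(n)$ is an optimal allocation for $k^\circ$.*

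*Hence, if $m^*(n)$ is the optimal allocation for $k^\circ$ (the nearest to $m(n)$ when there are several), the events*

$$L(\hat c_n^*)>C\,\epsilon(m(n),k^*)\quad\text{or}\quad\|m(n)-m^*(n)\|_1>1$$

*occur infinitely often with probability 0. Moreover, under either rule,*

$$\epsilon(m(n),k^\circ)\Big/\min_{m\in\Omega_n}\epsilon(m,k^\circ)\longrightarrow1\quad a.s.\tag{5}$$

The proof, in Section C, combines these lemmas with the two of Section 4.

**Remark 1** If $F^*$ has a least element, then $k^\circ$ is that element and we may take $k^*=k^\circ$. This happens, for instance, when the structure contains only one classifier of zero loss. In that case Lemma 2 already shows that $\hat k_n$ is eventually constant, and Lemmas 1 to 3 are the whole proof.

**Remark 2** The loss assertion is the published one. The assertion on sample sizes differs from the published wording in two respects.

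First, the query rule and $m^*(n)$ must refer to the same criterion, either both exact or both approximate. The original proof uses the approximation for both, while its statement pairs rule GQ with the exact minimizer.

Second, $m^*(n)$ must be computed for the limit of $\hat k_n$. The original proof does so too, but identifies this limit with a vector of smallest norm in $F^*$.

Neither correction can be avoided.

**Proposition 1** *(a) Use rule GQ and suppose that the numbers $p_i\sqrt{k_i^\circ}$ are not all equal, as when $k^*=[1,1]$ and $p_1\ne p_2$. Then the distance from $m(n)$ to the minimizers of $\epsilon(\cdot,k^\circ)$ over $\Omega_n$ tends to infinity.*

*(b) There is a problem with a unique $k^*$ in which, under either rule, $k^\circ\ne k^*$ and the distance from $m(n)$ to the optimal allocations for $k^*$ grows linearly in $n$.*

The proof is in Section D. It plays no part in the proof of Theorem 1.

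## 4 Technical Results

Fix a run of the algorithm for which the conclusions of Lemmas 1 and 2 hold. The arguments of this section are deterministic.

### 4.1 The case where the complexity is constant

**Lemma 3** *If $\hat k_n=k$ for all large $n$, then $m(n)$ is an optimal allocation for $k$ for all large $n$.*

**PROOF.** Put $w_i=p_i\sqrt{k_i}$ and $\lambda_n=\max_iw_ig(m_i(n))$. By Lemma 1 every $m_i(n)$ tends to infinity, so $\lambda_n\to0$. Choose a time $N$ from which on $\hat k_n=k$ and all $m_i(n)\ge5$. Take $n$ so large that every class has been queried at some time in $[N,n)$.

Let $u<n$ be the last time at which class $i$ was queried. Its score $w_ig(m_i(n)-1)$ was then the largest, and no score has increased since. Hence

$$w_i\,g(m_i(n)-1)\ \ge\ \lambda_n\ \ge\ w_i\,g(m_i(n)),\qquad1\le i\le M.\tag{6}$$

By monotonicity, $w_ig(t)\le\lambda_n$ for $t\ge m_i(n)$, and $w_ig(t)\ge\lambda_n$ for $5\le t<m_i(n)$. For large $n$ the latter holds at $t=3,4$ as well, since $\lambda_n\to0$.

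The function $t\mapsto w_iH(t)+\lambda_nt$ has increments $\lambda_n-w_ig(t)$. Over the integers $t\ge3$ it is therefore smallest at $t=m_i(n)$. Summing over $i$ gives, for every $m\in\Omega_n$,

$$\sum_iw_iH(m_i(n))+\lambda_nn\ \le\ \sum_iw_iH(m_i)+\lambda_nn.\qquad\square$$

For rule GQ, (6) is the integer form of the Lagrange equations from which $m^*$ is computed in Section 4.1 of Ratsaby [2003a].

### 4.2 The case where several complexities compete

**Lemma 4** *The sequence $\hat k_n$ is eventually constant.*

**PROOF.** Consider only times late enough for Lemma 2 to apply. Put

$$q=\sqrt{1+1/D},\qquad\rho(m,k)=\frac{\max_is_i(m,k)}{\min_is_i(m,k)}.$$

(The quantity $\rho-1$ is the Liapunov function of Ratsaby [2003a], credited there to N. Shimkin.) Call a time $n$ *balanced* if $\rho(m(n),\hat k_n)\le\sqrt q$. We show that balanced times are frequent and that the complexity cannot change between them.

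**Claim 1** *The balanced times form an infinite sequence $n_1<n_2<\cdots$ with $n_{r+1}/n_r\to1$.*

Let $\Phi_n=\epsilon(m(n),\hat k_n)$. At time $n$, write $m_i$ and $s_i$ for the sample sizes and scores, and let $j$ be the queried class. Put $x_i=Ap_i\sqrt{\hat k_{n,i}}\,\delta(m_i)$. By Lemma 2,

$$\Phi_{n+1}\le\epsilon(m(n+1),\hat k_n)=\Phi_n-x_j.$$

Let $\approx$ denote equality up to a factor $1+O(1/\ln^2n)$. Since $\beta n\le m_i\le n$, we have $\theta(m_i)\approx\theta(n)$, and (2) gives $\delta(m_i)\approx\theta(n)h(m_i)/m_i$. Thus $\sum_im_ix_i\approx\theta(n)\Phi_n$, and under either rule $x_i/x_j\approx s_i/s_j$. Therefore

$$\ln\frac{\Phi_n}{\Phi_{n+1}}\ \ge\ \frac{x_j}{\Phi_n}\ \approx\ \frac{\theta(n)\,s_j}{\sum_im_is_i}.$$

Let $\chi_n$ be 0 if $n$ is balanced and 1 otherwise. The score $s_j$ is the largest, and when $\chi_n=1$ some score is below $s_j/\sqrt q$. So $\sum_im_is_i\le ns_j(1-\gamma\chi_n)$, where $\gamma=\beta(1-q^{-1/2})$. Also $\ln\big(h(n)/h(n+1)\big)=\theta(n)/n+O(n^{-2})$. Together these give

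$$\ln\frac{\Phi_n}{h(n)}-\ln\frac{\Phi_{n+1}}{h(n+1)}\ \ge\ \gamma\,\theta(n)\frac{\chi_n}n-O\Big(\frac1{n\ln^2n}\Big).$$

The left side telescopes, and its partial sums are bounded above because $\Phi_n\ge Ah(n)$. The error terms are summable and $\theta(n)\to\frac12$. Hence $\sum_n\chi_n/n<\infty$. There are thus infinitely many balanced times, and

$$\ln\frac{n_{r+1}}{n_r+1}\le\sum_{n_r<n<n_{r+1}}\frac1n\longrightarrow0.$$

This proves Claim 1.

**Claim 2** *For large $r$, $\hat k_n$ is constant on $[n_r,n_{r+1}]$.*

Let $k=\hat k_{n_r}$. By Claim 1 and Lemma 1, each $m_i(n)$ changes by a factor $1+o(1)$ over this interval, and hence so does each $g(m_i(n))$. For large $r$, then, $\rho(m(n),k)<q$ throughout the interval.

Suppose that $\hat k_n=k'\ne k$ at some time $n$ in the interval. Write $s_i$ and $s_i'$ for the scores at $m(n)$ under $k$ and $k'$, and let $S=\max_is_i$. Distinct minimal elements of $F^*$ are incomparable, so $k_i'>k_i$ and $k_l'<k_l$ for some $i$ and $l$. All components are integers at most $D$, whence

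$$s_i'\ge q\,s_i>S,\qquad s_l'\le s_l/q\le S/q.$$

This has two consequences. First, $\rho(m(n),k')>q$, so $n$ is not balanced. Second, the queried class $j$ has $s_j'>S\ge s_j$, so $k_j'>k_j$. The query therefore lowers $\epsilon(\cdot,k')$ strictly more than $\epsilon(\cdot,k)$. Since $\epsilon(m(n),k')\le\epsilon(m(n),k)$, we get $\epsilon(m(n+1),k')<\epsilon(m(n+1),k)$, and so $\hat k_{n+1}\ne k$.

By induction, none of the times $n,n+1,\dots,n_{r+1}$ is balanced. This contradicts the definition of $n_{r+1}$ and proves Claim 2. Consecutive intervals share an endpoint, so the lemma follows. $\square$

## 5 Conclusions

The behavior of Algorithm SQ rests on the comparison (4). It forces every subsample to grow linearly and confines the complexities to a finite set, so that a fixed-sample deviation bound suffices for the loss. Once the complexity settles, (6) shows that the subsample sizes are optimal among integer vectors. No uniform law over sample-size sequences and no passage to continuous time is needed.

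The assumption of zero Bayes loss enters through (4), which it makes valid at all times. We have not treated a positive Bayes loss.

## A Proof of Lemma 1

Fix $n$ and drop it from the notation. Let $K=\|k^*\|_\infty$, let $l$ be a class with the fewest examples, and let $j$ be the queried class. Since $h$ is decreasing, (4) with $k=k^*$ gives

$$p_i\sqrt{\hat k_i}\,h(m_i)\le\sqrt K\,h(m_l),\qquad1\le i\le M.\tag{A.1}$$

Using (3), the Q-step and (A.1),

$$a\,p_{\min}\frac{h(m_l)}{m_l}\ \le\ s_l(m,\hat k)\ \le\ s_j(m,\hat k)\ \le\ b\sqrt K\,\frac{h(m_l)}{m_j}.$$

Hence $m_j+1\le Rm_l$, where $R=1+b\sqrt K/(ap_{\min})$. The subsamples start equal and the smallest size never decreases. By induction, $\max_im_i\le R\min_im_i$ at all times, and we may take $\beta=1/(MR)$.

Finally, $h(m_l)^2/h(m_i)^2\le m_i/m_l\le R$. So (A.1) gives $\hat k_i\le D$ with $D=KR/p_{\min}^2$. $\square$

## B Proof of Lemma 2

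Apply (1) to the first $t$ terms of the sequence drawn in advance for class $i$, with $\eta=12\sqrt r\,h(t)$. For $t\ge3$ its right side is $8(t+1)^rt^{-9r/2}\le8t^{-5/2}$, which is summable. By the Borel-Cantelli lemma, almost surely, for all large $t$,

$$\sup_{b\in\mathcal B_r}|L_i(b)-L_{i,t}(b)|\le12\sqrt r\,h(t)\qquad\text{for all }i\le M,\ r\le D.$$

This holds for all large $t$ simultaneously, so by Lemma 1 we may substitute $t=m_i(n)$ and $r=\hat k_{n,i}$ once $n$ is large. With (4) we obtain, for every $k\in F^*$,

$$L(\hat c_n^*)\le L_{m(n)}(\hat c_n^*)+\frac{12}A\,\epsilon(m(n),\hat k_n)\le C\,\epsilon(m(n),k).\tag{B.1}$$

In particular $L(\hat c_n^*)\to0$. Only finitely many $k\notin F^*$ have $\|k\|_\infty\le D$, and each of them has $L(c_k^*)>0$. Hence $\hat k_n\in F^*$ for large $n$, and we may take $k=\hat k_n$ in (B.1).

By (4), $\hat k_n$ minimizes $\epsilon(m(n),\cdot)$ over $F^*$. It is a minimal element of $F^*$ because $\epsilon$ is strictly increasing in each $k_i$. $\square$

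## C Proof of Theorem 1

Lemma 4 supplies $k^\circ$. Lemma 2 shows that it is minimal in $F^*$ and gives (a). Lemma 3 gives (b).

For (5), let $\mu(n)$ minimize $\epsilon(\cdot,k^\circ)$ over $\Omega_n$. Since $\epsilon(\mu(n),k^\circ)\le\epsilon(m(n),k^\circ)\to0$, all components of $\mu(n)$ tend to infinity. Summing $g(t)\sim\delta(t)$ over tails gives $H(t)\sim h(t)$. Hence, by (b),

$$\epsilon(m(n),k^\circ)\sim E(m(n),k^\circ)\le E(\mu(n),k^\circ)\sim\epsilon(\mu(n),k^\circ).\qquad\square$$

## D Proof of Proposition 1

(a) Put $w_i=p_i\sqrt{k_i^\circ}$ and say $w_1\ne w_2$. Suppose that, along a subsequence, minimizers $\mu=\mu(n)$ of $\epsilon(\cdot,k^\circ)$ stay within bounded distance of $m(n)$. Their components are then of order $n$, and (6) gives

$$\frac{w_1g(\mu_1)}{w_2g(\mu_2)}=1+O(1/n).\tag{D.1}$$

Moving one example between the two classes cannot improve $\mu$. So $w_1\delta(\mu_1)\le w_2\delta(\mu_2-1)$, and likewise with the indices exchanged. By (2), it follows that (D.1) also holds with $\delta$ in place of $g$.

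Dividing the two relations and using (2) again gives $\theta(\mu_1)/\theta(\mu_2)=1+O(1/n)$. But

$$\theta(\mu_1)-\theta(\mu_2)=\frac{\ln(\mu_1/\mu_2)}{2\ln\mu_1\ln\mu_2},$$

so $\mu_1/\mu_2\to1$. Now (D.1) forces $w_1=w_2$, a contradiction.

(b) Let $M=2$ and $p_1=p_2=\frac12$. Let $f_1$ be uniform on $[0,1]$ and $f_2$ uniform on $V=[2,3]$, and put $J=(-\infty,\frac32)$. Identify boolean functions with subsets of $\mathbb R$, and set

$$\mathcal B_1=\{\emptyset,V,\mathbb R\},\qquad\mathcal B_2=\mathcal B_1\cup\{J,J^c\}.$$

For $r\ge3$, partition $\mathbb R$ into $J$, $V$ and $r-2$ further nonempty cells, each partition refining the previous one. Let $\mathcal B_r$ consist of all unions of cells. These classes are nested and $\mathcal B_r$ has VC-dimension $r$.

Every well-defined classifier $[B,B^c]$ in this structure has loss $0$, $\frac12$ or $1$, equal to its empirical loss. The loss is 0 exactly when $J\subseteq B\subseteq V^c$. No such $B$ lies in $\mathcal B_1$, and $B^c\in\mathcal B_1$ forces $B=V^c\in\mathcal B_3\setminus\mathcal B_2$. The minimal elements of $F^*$ are therefore $[2,2]$ and $[3,1]$, and $k^*=[2,2]$ is unique.

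Take $m_0$ with $2Ah(m_0)<\frac12$, so that the S-step always selects one of these two vectors. Since $\sqrt3-\sqrt2<\sqrt2-1$, it selects $[3,1]$ whenever $m_1\ge m_2$. When $m_1=m_2$, the Q-step then queries class 1. Hence $m_1(n)\ge m_2(n)$ and $\hat k_n=[3,1]$ at all times. By (6), $m_1(n)/m_2(n)\to3^{1/3}$.

On the other hand, let $\mu$ be an optimal allocation for $[2,2]$. Its components tend to infinity, because the minimum value tends to 0. As $g$ is strictly decreasing for $t\ge5$, moving one example would improve $\mu$ if $|\mu_1-\mu_2|\ge2$. So $|\mu_1-\mu_2|\le1$ for large $n$, and $\|m(n)-\mu\|_1$ grows linearly. $\square$
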